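\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}

\title{The Exact High-Rate Distortion of\\ Distribution-Preserving Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tschannen, Agustsson, and Lucic showed that a distribution-preserving codec built on a Lipschitz generator with $m$ latent dimensions can, at rate $R$, bring its distortion within $O(2^{-R/m})$ of the Wasserstein distance between the data and the generated samples. For Euclidean distortion we replace this bound by an exact asymptotic formula. The excess distortion is $(C^\star+o(1))2^{-R/m}$ for every integrable data distribution, every Lipschitz generator, and every prior satisfying their moment condition. The constant is a min--max of a local functional over the optimal couplings and the optimal critics of the transport problem. We evaluate this functional up to a factor that tends to one as $m$ grows, and we characterize when $C^\star=0$. In particular, the excess is $o(2^{-R/m})$ whenever the two distributions are mutually singular. For general metrics we show that the limit can fail to exist.
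\end{abstract}

\section{Introduction}

In distribution-preserving lossy compression (DPLC), the reconstructions must have a prescribed distribution at every bitrate. Tschannen, Agustsson, and Lucic \cite{TAL} meet this requirement by fixing a generator $G$ with prior $P_Z$ on $\R^m$ and letting the decoder feed it a sample of $P_Z$ that depends on the code. Their main theorem concerns a metric distortion $d$ and a $K$-Lipschitz generator. It places the least distortion at rate $R$ in the interval
\begin{equation}\label{eq:old}
W_d(P_X,P_{G(Z)})\le D(R)\le W_d(P_X,P_{G(Z)})+KC\,2^{-R/m},
\end{equation}
where $C$ does not depend on the data distribution $P_X$.

Much of the later theory deals with squared error or with long blocks of samples (see Section~\ref{sec:related}). To our knowledge, it does not determine the error term in \eqref{eq:old}. It is not even clear for which imperfect generators this term has the right order.

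We answer both questions for the Euclidean distance, which is the training objective in \cite{TAL}. We prove that $2^{R/m}(D(R)-W_d)$ converges and identify its limit. No density, smoothness, or injectivity assumption is made, and the data need not lie near the range of $G$. Only mass that an optimal coupling leaves in place contributes to the limit. Its price depends on the slope of an optimal critic and falls to zero as this slope approaches one. The constant is therefore not a local functional of the two distributions, in contrast to the constant in Zador's theorem for ordinary quantization \cite{GL}.

\textbf{Outline.} Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the asymptotic formula. Section~\ref{sec:constant} evaluates the constant, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:related} reviews earlier work. The theorems are proved in the appendices.

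\section{Problem formulation}\label{sec:problem}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector, the Lebesgue measure of a set, and the mass of a measure. The unit ball of $\R^m$ has volume $V_m$, and $q:=m/(m+1)$. A \emph{plan} $\gamma$ is a finite positive measure on pairs $(x,y)$. Its \emph{length} is $L(\gamma)=\int|y-x|\,d\gamma$. Its \emph{rank} $\rk\gamma$ is the least number of positive product measures that sum to $\gamma$; we call these summands \emph{cells}.

\textbf{Setup.} Let $m,n\ge1$. Our standing assumptions are
\begin{equation}\label{eq:ass}
X\in\R^n,\ \ex|X|<\infty;\qquad Z\in\R^m,\ \ex|Z|^{1+\delta_0}<\infty\text{ for some }\delta_0>0;\qquad G\colon\R^m\to\R^n\text{ Lipschitz}.
\end{equation}
Put $\mu=P_X$ and $\nu=P_{G(Z)}$, and let $W$ be the least length of a coupling of $\mu$ and $\nu$. The quantity in \eqref{eq:old} is
\[
D(R)=\inf_{B,E\colon B(E(X))\sim P_Z}\ex\,|X-G(B(E(X)))|,
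\]
where $E$ takes at most $2^R$ values, and $E$ and $B$ may use independent private randomness.

\textbf{Codecs as low-rank couplings.} Conditioning on the code shows that a codec with $N$ codewords induces a coupling of $\mu$ and $\nu$ of rank at most $N$. Conversely, take a coupling $\sum_{i\le N}w_i\,\mu_i\otimes\nu_i$ with probability measures $\mu_i,\nu_i$. It is realized by encoding $x$ as $i$ with probability $w_i\frac{d\mu_i}{d\mu}(x)$ and drawing $B(i)$ from $(\frac{d\nu_i}{d\nu}\circ G)\,P_Z$. Hence $D(R)-W=\Delta_{\lfloor 2^R\rfloor}$, where
\[
\Delta_N:=\inf\{L(\gamma)-W:\ \gamma\text{ couples }\mu\text{ and }\nu,\ \rk\gamma\le N\}.
\]
If $\mu$ has no atoms, deterministic encoders give the same value, by the purification theorem of \cite{DWW}. Distortions $|\Psi(x)-\Psi(y)|$ with a finite-dimensional feature map $\Psi$ are covered whenever $\Psi(X)$ and $\Psi\circ G$ satisfy \eqref{eq:ass}.

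\section{The high-rate distortion of a generative decoder}\label{sec:main}

\textbf{Where the existing bound loses.} The proof of \eqref{eq:old} resamples $Z$ inside a quantization cell and applies the triangle inequality. This is wasteful in two ways. First, a small centered perturbation of $y$ has no first-order effect on $|y-x|$ when $x\ne y$. Second, mass that would stay in place can be shifted in the direction in which other mass has to travel. The shift does part of the transport that is needed anyway, so part of its cost is recovered. The following objects account for both effects.

\textbf{Couplings and critics.} Let $\sigma$ be the $m$-dimensional Hausdorff measure restricted to $M=G(\R^m)$; it is $\sigma$-finite. Let $a$ and $b$ be the densities of the parts of $\mu$ and $\nu$ that are absolutely continuous w.r.t.\ $\sigma$. Denote by $\mathcal O$ the set of couplings of length $W$. For $\Pi\in\mathcal O$, the mass left in place is the measure $A\mapsto\Pi\{(x,x):x\in A\}$. We write $g_\Pi$ for the density of its absolutely continuous part, so that $g_\Pi\le a\wedge b$.

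Let $\mathcal F$ be the set of $1$-Lipschitz functions $u\colon\R^n\to\R$ with $u(0)=0$. By Kantorovich--Rubinstein duality \cite{Vil}, the set of optimal critics
\[
\mathcal U=\Big\{u\in\mathcal F:\int u\,d(\nu-\mu)=W\Big\}
\]
is nonempty. As $M$ is countably rectifiable, each $u\in\mathcal F$ has a tangential gradient $\nabla_Mu$ at $\sigma$-almost every point, and $|\nabla_Mu|\le1$.

\textbf{The local problem.} At small scales we model a codec by a periodic pattern in $\R^m$. For numbers $a,b\ge0$, an \emph{$(a,b)$-tile} $T=(\Lambda,\tau)$ consists of a full-rank lattice $\Lambda\subset\R^m$ and a compactly supported plan $\tau$ of finite rank on $\R^m\times\R^m$. We require that its \emph{periodization}, the sum of the translates of $\tau$ by $(k,k)$ for $k\in\Lambda$, has first marginal at most $a\,\Leb$ and second marginal at most $b\,\Leb$. The mass, cost, flux, and code density of the tile are
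\[
g(T)=\frac{|\tau|}{\vol\Lambda},\qquad c(T)=\frac{L(\tau)}{\vol\Lambda},\qquad j(T)=\frac{\int(y-x)\,d\tau}{\vol\Lambda},\qquad r(T)=\frac{\rk\tau}{\vol\Lambda},
\]
where $\vol\Lambda$ is the covolume. For $0\le g\le a\wedge b$ and $p\in\R^m$ with $|p|\le1$, define
\begin{equation}\label{eq:theta}
\theta(a,b,g,p)=\inf\big\{(c(T)-p\cdot j(T))\,r(T)^{1/m}:\ T\text{ an $(a,b)$-tile of mass }g\big\}.
\end{equation}
The term $p\cdot j$ is the cost recovered under a critic with gradient $p$. By rotation invariance only $|p|$ matters, so we also allow a number in $[0,1]$ as the last argument.

\textbf{The exact error term.} We can now state the main result.

\begin{theorem}\label{thm:main}
Under \eqref{eq:ass}, we have $D(R)=W+(C^\star+o(1))\,2^{-R/m}$ as $R\to\infty$, where
\begin{equation}\label{eq:main}
C^\star=\min_{\Pi\in\mathcal O}\ \sup_{u\in\mathcal U}\ \Big(\int\theta\big(a,b,g_\Pi,|\nabla_Mu|\big)^{\frac m{m+1}}\,d\sigma\Big)^{\frac{m+1}m}.
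\end{equation}
The minimum is attained and is finite.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The converse applies to every codec, whether or not it quantizes the latent space. The main difficulty is achievability. Tiles with nonzero flux do not fit together into a coupling of $\mu$ and $\nu$, and repairing the marginals changes the distortion at the very order we want to compute. The cost of this repair produces the supremum over $\mathcal U$.

\section{Evaluating the constant}\label{sec:constant}

As with Zador's constant, we have no closed form for $\theta$ in general dimension. We can, however, determine it up to a factor that depends only on $m$ and tends to one. Let $J_k\le1/12$ be the infimum of $\ex|U|^2/k$, where $U$ is uniform on the Voronoi cell of a lattice of covolume one in $\R^k$, and let $J_0=0$. Put
\[
k_m^-=\frac m{\mathrm e}\,(m!\,V_m)^{-1/m},\qquad k_m^+=\sqrt{(m-1)J_{m-1}+1/2}.
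\]

\begin{theorem}\label{thm:explicit}
Under \eqref{eq:ass}, we have $k_m^-\,\mathcal I^{1/q}\le C^\star\le k_m^+\,\mathcal I^{1/q}$, where
\[
\mathcal I=\inf_{\Pi\in\mathcal O}\ \sup_{u\in\mathcal U}\int_{\{g_\Pi>0\}}g_\Pi\,\big(a^{-2/m}+b^{-2/m}\big)^{q/2}\sqrt{1-|\nabla_Mu|^2}\;d\sigma .
\]
Both $k_m^-$ and $k_m^+$ equal $(1+o(1))\sqrt{m/(2\pi\mathrm e)}$ as $m\to\infty$.
\end{theorem}

This settles when the order in \eqref{eq:old} is attained. Let $\kappa_m=\theta(1,1,1,0)$, let $p_Z$ be the density of the absolutely continuous part of $P_Z$, and let $JG$ be the $m$-dimensional Jacobian of $G$.

\begin{corollary}\label{cor}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item[(i)] $D(R)-W=o(2^{-R/m})$ if and only if there is $\Pi\in\mathcal O$ such that every $u\in\mathcal U$ satisfies $|\nabla_Mu|=1$ $\sigma$-a.e.\ on $\{g_\Pi>0\}$.
\item[(ii)] This condition holds if $\mu$ and $\nu$ are mutually singular. It also holds if $n=m$ and $a\ne b$ a.e.\ on $\{ab>0\}$.
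\item[(iii)] If $G$ is $K$-Lipschitz, then
\[
C^\star\le\kappa_m\Big(\int(a\wedge b)^q\,d\sigma\Big)^{1/q}\le\kappa_m\Big(\int p_Z^q\,(JG)^{1-q}\,dz\Big)^{1/q}\le\kappa_mK\Big(\int p_Z^q\,dz\Big)^{1/q}.
\]
The first inequality is an equality if $\mu=\nu$. Moreover, $\kappa_m=(1+o(1))\sqrt{m/(\pi\mathrm e)}$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:explicit}. Mutual singularity holds, for instance, whenever the data have a density on $\R^n$ and $m<n$. For such data, the error term in \eqref{eq:old} has the wrong order for every Lipschitz generator.

\section{Examples}\label{sec:examples}

\textbf{The choice of coupling matters.} Let $n=m+1$ and let $P_k$ be uniform on $[0,1]^m\times\{k\}$. Take $\mu=(P_0+P_1)/2$ and $\nu=(P_1+P_2)/2$; the latter is a Lipschitz image of a prior that is uniform on two separated cubes. The critic $u(x)=x_n$ certifies two couplings as optimal. The first keeps $P_1/2$ in place, and gives a positive value in \eqref{eq:main} because $\nabla_Mu=0$ there. The second moves all mass up by one and has $g_\Pi=0$. Thus $C^\star=0$.

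\textbf{The constant is nonlocal.} Let $n=m\ge2$, let $G$ be the identity, and let $P$ be uniform on $[-\frac12,\frac12]^m$. Take $\nu=(P+\delta_{\mathbf e_1})/2$. If $\mu=\nu$, then $C^\star=\kappa_m/2$. If instead $\mu=(P+\delta_{-\mathbf e_1})/2$, the densities $a$ and $b$ are unchanged, but
\[
0<C^\star<\kappa_m/2 .
\]
Indeed, the optimal critic $(|x+\mathbf e_1|-|x-\mathbf e_1|)/2$ has slope below one off the first axis. Every optimal coupling therefore keeps $P/2$ in place, and Corollary~\ref{cor}(i) gives $C^\star>0$. On the other hand, every $u\in\mathcal U$ has $u(t\mathbf e_1)=t$ for $|t|\le1$. So $\partial_1u$ has mean at least $1-2\eta$ on the part of the cube within a small distance $\eta$ of the axis. The function $\theta^q$ is continuous, concave, and nonincreasing in $|p|$, and vanishes at $|p|=1$ (Appendix~\ref{app:local}). Jensen's inequality on this tube gives a saving that is uniform in $u$.

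\textbf{General metrics admit no such formula.} Choose a nondecreasing $1$-Lipschitz function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)\ge t-1$, such that $\varphi(t)/t$ has lower limit $0$ and upper limit $1$ at zero. Give $\R^m\times\{0,1\}$ the metric that equals $|x-y|$ within a layer and $1+\varphi(|x-y|)$ across layers. Let $Z$ be uniform on the unit cube, $G(z)=(z,1)$, and $X\sim(Z,0)$. The Wasserstein distance is $1$.

A cubic grid gives $\Delta_{k^m}\le\varphi(\sqrt m/k)$. A coupling of rank $N$ gives mass at most $NV_mt^m$ to $\{|x-y|\le t\}$, whence $\Delta_N\ge\frac12\varphi((2V_mN)^{-1/m})$. Since $\varphi$ is monotone, $2^{R/m}\Delta_{2^R}$ has lower limit zero and a positive upper limit along the integers. Some restriction on the metric is thus necessary in Theorem~\ref{thm:main}.

\section{Related work}\label{sec:related}

Quantization with a prescribed output distribution was studied in \cite{LKK,SLY}, and the rate--distortion--perception tradeoff in \cite{BM}. Block coding limits are given in \cite{SLY,Wag,QCYX}, and \cite{LZCK} treats compression with a change of distribution as constrained transport. For squared error and a perfect generator, the least one-shot distortion is twice the ordinary quantization error \cite{Yan} (see also \cite{FMM}), so its asymptotics follow from Zador's theorem. Zou et al.\ \cite{ZHC} obtain exact one-shot results on the circle, again for squared error. These one-shot results rest on the orthogonality property of the conditional mean, which is not available for our distortion.

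Couplings of bounded rank appear in \cite{For}, and Scetbon and Cuturi \cite{SC} bound their excess cost from above using entropy numbers. For transport regularized by a divergence, Eckstein and Nutz \cite{EN} obtain rates through quantization. Their cancellation of first-order terms for smooth costs is a precedent for our treatment of the mass that moves. Sharp constants are known for regularized quadratic transport \cite{CGN} and for entropic transport with distance cost and non-overlapping marginals \cite{NZ}. In our problem the whole leading term comes from the overlap. We share with \cite{CGN} the strategy of building most of a coupling from local profiles and completing it by quantization. The blocking operation used for this goes back to \cite{CDPS} and also underlies \eqref{eq:old}.

Zador's theorem is presented in \cite{GL}. It has been studied for rectifiable measures in \cite{Ayd} and for branched transport, by variational convergence, in \cite{PP}. Periodic cell problems and laminates are standard tools for variational problems with a divergence constraint \cite{FM}. The lower bound in Theorem~\ref{thm:explicit} adapts the Shannon lower bound \cite{CT}.

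\section{Conclusion}

For Euclidean distortion, we determined the coefficient of $2^{-R/m}$ in the excess distortion of DPLC, for arbitrary integrable data and Lipschitz generators. The result is asymptotic, and \eqref{eq:old} remains the available guarantee at a fixed rate or for a general metric. We leave open the order of the excess when $C^\star=0$.

\begin{thebibliography}{99}\small
\bibitem{TAL} M.~Tschannen, E.~Agustsson, and M.~Lucic, ``Deep generative models for distribution-preserving lossy compression,'' in \emph{NeurIPS}, 2018. arXiv:1805.11057.
\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific J. Math.}, vol.~1, 1951.
\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
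\bibitem{LKK} M.~Li, J.~Klejsa, and W.~B. Kleijn, ``Distribution preserving quantization with dithering and transformation,'' \emph{IEEE Signal Process. Lett.}, vol.~17, 2010.
\bibitem{SLY} N.~Saldi, T.~Linder, and S.~Y\"uksel, ``Randomized quantization and source coding with constrained output distribution,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{BM} Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{ICML}, 2019.
\bibitem{Wag} A.~B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147, 2022.
\bibitem{QCYX} X.~Qu, J.~Chen, L.~Yu, and X.~Xu, ``Rate-distortion-perception theory for the quadratic Wasserstein space,'' arXiv:2504.17236, 2025.
\bibitem{LZCK} H.~Liu, G.~Zhang, J.~Chen, and A.~Khisti, ``Cross-domain lossy compression as entropy constrained optimal transport,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2022.
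\bibitem{Yan} Z.~Yan, F.~Wen, R.~Ying, C.~Ma, and P.~Liu, ``On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework,'' in \emph{ICML}, 2021.
\bibitem{FMM} D.~Freirich, T.~Michaeli, and R.~Meir, ``A theory of the distortion-perception tradeoff in Wasserstein space,'' in \emph{NeurIPS}, 2021.
\bibitem{ZHC} J.~Zou, A.~Hussein, and J.~Chen, ``The distortion-rate-perception function of spherical sources with limited common randomness,'' arXiv:2612.16018, 2026.
\bibitem{For} A.~Forrow, J.-C. H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, and J.~Weed, ``Statistical optimal transport via factored couplings,'' in \emph{AISTATS}, 2019.
\bibitem{SC} M.~Scetbon and M.~Cuturi, ``Low-rank optimal transport: Approximation, statistics and debiasing,'' in \emph{NeurIPS}, 2022.
\bibitem{EN} S.~Eckstein and M.~Nutz, ``Convergence rates for regularized optimal transport via quantization,'' arXiv:2208.14391, 2022.
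\bibitem{CGN} C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz, ``Sharp asymptotics for regularized optimal transport,'' arXiv:2607.18191, 2026.
\bibitem{NZ} M.~Nutz and C.~Zhong, ``Entropic regularization of Monge's problem,'' arXiv:2604.21578, 2026.
\bibitem{CDPS} G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer, ``Convergence of entropic schemes for optimal transport and gradient flows,'' \emph{SIAM J. Math. Anal.}, vol.~49, 2017.
\bibitem{Ayd} A.~D. Ayd{\i}n, ``Asymptotics of the quantization problem on metric measure spaces,'' arXiv:2503.18779, 2025.
\bibitem{PP} P.~Pegon and M.~Petrache, ``Optimal quantization with branched optimal transport distances,'' arXiv:2309.08677, 2023.
\bibitem{FM} I.~Fonseca and S.~M\"uller, ``$\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures,'' \emph{SIAM J. Math. Anal.}, vol.~30, 1999.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
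\bibitem{Fed} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{Fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{ZF} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We replace the rate constraint by a penalty. Put $e(T)=c(T)+r(T)$ and
\[
F(\eps)=\min_{N\ge1}\big(\Delta_N/\eps+\eps^mN\big),\qquad \omega(a,b,g,p)=\inf_T\big(e(T)-p\cdot j(T)\big),
\]
with $T$ as in \eqref{eq:theta}. Dilating a tile by $h$, with its densities unchanged, multiplies $c$ and $j$ by $h$ and $r$ by $h^{-m}$. Optimizing over $h$ gives
\begin{equation}\label{eq:omega}
\omega=(m+1)(\theta/m)^q .
\end{equation}
Let $I(\Pi)=\sup_{u\in\mathcal U}\int\omega(a,b,g_\Pi,|\nabla_Mu|)\,d\sigma$. After some preparation, we prove in Appendices~\ref{app:upper} and~\ref{app:lower} that
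\begin{equation}\label{eq:pen}
\lim_{\eps\to0}F(\eps)=\min_{\Pi\in\mathcal O}I(\Pi).
\end{equation}
Appendix~\ref{app:fixed} returns to fixed rates.

\subsection{Preliminaries}

\textbf{Slack.} For $u\in\mathcal F$, the quantities $s_u(x,y)=|y-x|-u(y)+u(x)$ and $\gap(u)=W-\int u\,d(\nu-\mu)$ are nonnegative. Every coupling $\gamma$ of $\mu$ and $\nu$ satisfies
\begin{equation}\label{eq:slack}
\int s_u\,d\gamma=L(\gamma)-W+\gap(u).
\end{equation}
Under locally uniform convergence, $\mathcal F$ is compact and $\gap$ is continuous. Hence $\mathcal U$ is compact and convex. We use the minimax theorem in the following form \cite{Fan}: infimum and supremum commute for a real function that is affine in each of two variables ranging over convex sets, if one set is compact and the function is continuous in that variable.

\textbf{Charts.} Given $\lambda>1$, a \emph{chart} is a $C^1$ map $\Phi\colon\R^m\to\R^n$ with
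\[
|z-z'|\le|\Phi(z)-\Phi(z')|\le\lambda|z-z'|,\qquad 1\le J\Phi\le\lambda .
\]
Up to a $\sigma$-null set, $M$ is covered by countably many $C^1$ submanifolds \cite[3.2.29]{Fed}. Each is locally a graph of small slope over a tangent plane, so countably many charts suffice. If $\Phi(S)\subset M$, then $|S|\le\sigma(\Phi(S))\le\lambda|S|$, and a.e.\ on $S$ the number $|\nabla(u\circ\Phi)|$ lies between $|\nabla_Mu|\circ\Phi$ and $\lambda|\nabla_Mu|\circ\Phi$. If $n<m$, then $\sigma=0$ and no charts are needed.

The singular part of $P_Z$ and its part on $\{JG=0\}$ are mapped by $G$ into $\sigma$-null sets. The area formula thus gives $b(y)=\sum p_Z(z)/JG(z)$, summed over $z\in G^{-1}(y)$ with $JG(z)>0$. As $t\mapsto t^q$ is subadditive,
\begin{equation}\label{eq:area}
\int b^q\,d\sigma\le\int p_Z^q\,(JG)^{1-q}\,dz\le K^q\int p_Z^q\,dz<\infty ,
\end{equation}
where $K$ is the Lipschitz constant of $G$. Finiteness follows from H\"older's inequality with the weight $(1+|z|)^{1+\delta_0}$.

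\textbf{Blocking.} The rank of a plan does not increase if we multiply it by a nonnegative function $w_1(x)w_2(y)$, or apply a Markov kernel to each coordinate. To \emph{block} a plan along a finite partition, we redraw $y$ from the second marginal $\rho$, conditioned on the set of the partition that contains $y$. This preserves both marginals, and the resulting rank is at most the number of sets. For the Voronoi partition of a finite set $\mathcal C$, the length increases by at most $2\int\dist(y,\mathcal C)\,d\rho$.

\begin{lemma}\label{lem:code}
Let $\xi=1+\delta_0/2$. For each $\eta>0$ there are $t_\eta,C_\eta>0$ and finite sets $\mathcal C_\eps\subset\R^n$ such that, for small $\eps$,
\[
\#\mathcal C_\eps\le\eta\eps^{-m},\qquad\|\dist(\cdot,\mathcal C_\eps)\|_{L^\xi(\nu)}\le C_\eta\eps,\qquad\int\dist(y,\mathcal C_\eps)\,d\rho\le\eta\eps .
\]
The last bound holds for every $\rho\le\nu$ whose absolutely continuous part w.r.t.\ $\sigma$ has mass at most $t_\eta$.
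\end{lemma}

\begin{proof}
Pierce's lemma \cite[Cor.~6.7]{GL} states that a law on $\R^m$ with a finite moment of order greater than $\xi$ has $N$-point quantization error $O(N^{-1/m})$ in $L^\xi$. Apply it to $P_Z$ with $N=\lfloor\eta\eps^{-m}/2\rfloor$ and map the points by $G$. This gives the second bound. Choose $t_\eta$ with $C_\eta(2t_\eta)^{1-1/\xi}\le\eta/2$.

All but mass $t_\eta$ of the singular part of $\nu$ lies on a compact $\sigma$-null set $A$ inside the image of a ball under $G$. For a closed Lipschitz image of a bounded subset of $\R^m$, the $m$-dimensional Minkowski content equals the Hausdorff measure \cite[3.2.39]{Fed}. So $A$ has an $(\eta\eps/2)$-net with $o(\eps^{-m})$ points; for $n<m$ this is immediate. Add the net to the codebook. Since $\rho(A^c)\le2t_\eta$, H\"older's inequality on $A^c$ gives the third bound.
\end{proof}

\subsection{The local problem}\label{app:local}

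The function $\omega$ is nonincreasing in $a$ and $b$. Multiplying tiles by constants shows that it is nondecreasing in $g$ and, with \eqref{eq:omega}, that
\begin{equation}\label{eq:hom}
\omega(ta,tb,tg,p)=t^q\,\omega(a,b,g,p).
\end{equation}
As a function of $p$ it is nonnegative, radial, concave, and upper semicontinuous. It vanishes for $|p|=1$, as one sees by translating the second coordinate of a tile by $tp$ with $t\to\infty$. Hence it is continuous and nonincreasing in $|p|\in[0,1]$. In particular $\omega\le\omega(1,1,1,0)\,g^q$, so $I(\Pi)<\infty$ by \eqref{eq:area}.

The next lemma shows that nothing is gained by discarding a vanishing fraction of the mass. Together with the properties above, it also makes $\omega$ lower semicontinuous, and hence measurable.

\begin{lemma}\label{lem:cont}
The function $g\mapsto\omega(a,b,g,p)$ is left-continuous on $(0,a\wedge b]$.
\end{lemma}

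\begin{proof}
Fix $a,b$ and omit them from the notation. Let $\omega_-(g,p)=\sup_{g'<g}\omega(g',p)$ and $\omega_-(0,p)=0$. This function is left-continuous in $g$ and concave in $p$. We must show that $\omega\le\omega_-$.

\emph{Step 1: the case $g<a\wedge b$.} Take tiles of masses $g_1$ and $g_2$. Split a large cube into two boxes with volume fractions $t$ and $1-t$. In the $i$th box, place all lattice translates of the $i$th tile whose marginals are supported there. This yields a tile for the lattice generated by the cube. Letting the cube grow, we get
\[
\omega(g',p)\le t\,\omega(g_1,p)+(1-t)\,\omega(g_2,p)\qquad\text{for }g'<tg_1+(1-t)g_2 .
\]
So $\omega_-$ is convex in $g$, and thus continuous on $(0,a\wedge b)$. By monotonicity it equals $\omega$ there.

\emph{Step 2: at the endpoint, the flux is nearly constant.} Swapping $x$ and $y$ if necessary, assume $g=b\le a$. By continuity and concavity in $p$, it suffices to treat a point $|p|<1$ at which $\omega_-(g,\cdot)$ is differentiable. Call its gradient $-j_*$.

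Take a sequence of tiles $(\Lambda,\tau)$, whose index we suppress, with masses $g'\uparrow g$, $g'<g$, and with $e-p\cdot j\to\omega_-(g,p)$. Their costs $c$ are bounded because $|p|<1$. Put $\ell=(g-g')^{-1/3}\to\infty$. We may pass to a sublattice and sum the corresponding translates of $\tau$; this preserves $g',c,j$ and does not increase $r$. We can therefore assume that a fundamental domain of $\Lambda$ splits into at most $2\ell^{-m}\vol\Lambda$ sets of diameter at most $\sqrt m\,\ell$.

Each cell $\tau_i$ of $\tau$ is a product measure, so it has a \emph{center} $z_i$ with $\int|x-z_i|\,d\tau_i\le L(\tau_i)$. Then also $\int|y-z_i|\,d\tau_i\le2L(\tau_i)$. Let $z$ be uniform on a fundamental domain and $Q=z+[0,\ell)^m$. Let $\tau_Q$ be the sum of the lattice translates of cells that have their center in $Q$, restricted to $Q\times Q$. This is a random $(a,b)$-tile for $\ell\mathbb Z^m$; write $g_Q,e_Q,j_Q$ for its parameters. For $\varphi(x,y)$ invariant under diagonal lattice translations,
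\begin{equation}\label{eq:avg}
\ex\Big[\ell^{-m}\int\varphi\,d\tau_Q\Big]=\frac1{\vol\Lambda}\sum_i\int\varphi\,k_i\,d\tau_i .
\end{equation}
Here $k_i(x,y)=\ell^{-m}|\{z\in\R^m:x,y,z_i\in z+[0,\ell)^m\}|$, and
\[
0\le1-k_i\le\sqrt m\,(|x-z_i|+|y-z_i|)/\ell .
\]
Hence $\ex g_Q\ge g'-3\sqrt m\,c/\ell\to g$. Since $g_Q\le b=g$, it follows that $g_Q\to g$ in probability. For each fixed $|p'|<1$ we obtain
\begin{equation}\label{eq:loc}
e_Q-p'\cdot j_Q\ge\omega_-(g_Q,p'),\qquad\omega_-(g_Q,p')\to\omega_-(g,p')\ \text{in }L^1 .
\end{equation}
Let $c_{\rm lost}=(\vol\Lambda)^{-1}\sum_i\int|y-x|(1-k_i)\,d\tau_i$. The mean number of centers in $Q$ is $r\ell^m$, so \eqref{eq:avg} gives
\[
\ex[e_Q-p\cdot j_Q]\le e-p\cdot j-(1-|p|)\,c_{\rm lost}.
\]
Comparing with \eqref{eq:loc} at $p'=p$ shows that $c_{\rm lost}\to0$ and that $e_Q-p\cdot j_Q\to\omega_-(g,p)$ in $L^1$. For general $p'$, \eqref{eq:loc} now reads
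\[
(p'-p)\cdot j_Q\le\omega_-(g,p)-\omega_-(g,p')+o_{L^1}(1).
\]
Taking $p'=p\pm t\mathbf e_i$ and then $t\to0$ yields $\ex|j_Q-j_*|\to0$.

Let $h$ be $\Lambda$-periodic, with $|\nabla h|\le1$ and $\nabla h$ Lipschitz with constant $O(\ell^{-2})$. On $Q$ we have $\nabla h=\nabla h(z)+O(1/\ell)$, and $\ex\nabla h(z)=0$ by periodicity. So \eqref{eq:avg} gives, uniformly in such $h$,
\begin{equation}\label{eq:smooth}
\frac1{\vol\Lambda}\int(h(y)-h(x))\,d\tau=\ex[\nabla h(z)\cdot j_Q]+O(c_{\rm lost}+1/\ell)=o(1).
\end{equation}

\emph{Step 3: adding the missing mass.} On the torus $\R^m/\Lambda$, let $\alpha,\beta$ be the marginals of $\tau$, and put $\alpha'=a\,\Leb-\alpha$ and $\beta'=b\,\Leb-\beta$. By Kantorovich--Rubinstein duality and the minimax theorem, the least length of a plan from some $\alpha''\le\alpha'$ to $\beta'$ is
\[
\min_{0\le\alpha''\le\alpha'}\ \sup_{\operatorname{Lip}f\le1}\int f\,d(\beta'-\alpha'')=\sup_{f\ge0,\ \operatorname{Lip}f\le1}\int f\,d(\beta'-\alpha').
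\]
Given such an $f\ge0$, let $h$ be the mollification of $(f-\ell^2)_+$ at radius $\ell^2$. Then $0\le h\le f\le h+2\ell^2$, and \eqref{eq:smooth} applies to $h$. Since $|\beta'|=\ell^{-3}\vol\Lambda$ and $a\ge b$,
\[
\int f\,d(\beta'-\alpha')\le2\ell^2|\beta'|+\int h\,d(\alpha-\beta)-(a-b)\int h\le o(1)\vol\Lambda .
\]
Lift an optimal plan to $\R^m$ along shortest segments, with $y$ in the fundamental domain, and block it along the partition fixed in Step 2. Per unit volume, it has length at most $o(1)+\sqrt m\,\ell^{-2}$ and rank at most $2\ell^{-m}$. Adding it to $\tau$ gives an $(a,b)$-tile of mass exactly $g$ with $e-p\cdot j\le\omega_-(g,p)+o(1)$.
\end{proof}

We also need to realize mixtures of tiles, against all critics at once.

\begin{lemma}\label{lem:mix}
Let $T_1,\dots,T_k$ be $(a,b)$-tiles of mass $g>0$, let $S\subset\R^m$ be bounded and Borel, and let $t_i\colon S\to[0,1]$ be measurable with sum one. For each $\eta>0$ there are a finite Borel partition $(S_l)$ of $S$ and $(a,b)$-tiles $T_l'$ of mass $g$ such that, for all $1$-Lipschitz $f\colon\R^m\to\R$,
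\[
\sum_l\int_{S_l}\big(e(T_l')-j(T_l')\cdot\nabla f\big)\le\sum_i\int_St_i\,\big(e(T_i)-j(T_i)\cdot\nabla f\big)+\eta .
\]
\end{lemma}

\begin{proof}
By approximation in $L^1$ and subdivision, we may assume that the $t_i$ are constant. We may also assume $f(0)=0$.

Suppose $m\ge2$. By induction on $k$, it suffices to separate $T_1$ from the mixture of the other tiles. Let $v$ be the difference between $j(T_1)$ and the mean flux of that mixture, and let $v^\perp$ be a unit vector orthogonal to $v$. Use $T_1$ on the part of $S$ in the slabs $A_N=\{z:Nv^\perp\cdot z\bmod1\in[0,t_1)\}$. With $h_N=1_{A_N}-t_1$, the error is a constant times $\int_Sh_N$, minus $\int_Sh_N\,v\cdot\nabla f$. We have $h_N\to0$ weakly$^*$ in $L^\infty$. Since $h_N$ is constant along $v$, for $\chi\in C_c^\infty$ we get
\[
\int\chi h_N\,v\cdot\nabla f=-\int h_Nf\,v\cdot\nabla\chi\to0 .
\]
This is uniform in $f$, because the functions $f\,v\cdot\nabla\chi$ form a precompact subset of $L^1$. Approximating $1_S$ by $\chi$ in $L^1$ completes this case.

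Suppose $m=1$. We show that one tile does at least as well as the mixture. Let $U,U'$ be independent and uniform on $[-\frac12,\frac12]$. A bounded random variable $X_0$ with density at most $1/s$ has the law of $sU+h(U)$ for a nondecreasing $h$. For convex Lipschitz $\varphi$, the tangent inequality and the nonnegative covariance of nondecreasing functions give $\ex\varphi(X_0)\ge\ex\varphi(\ex X_0+sU)$. Applying this to both coordinates, a cell of mass $w$ and mean displacement $v$ has length at least $w\,\ex|v+wV|$, where $V=U'/b-U/a$.

List the cells of all the tiles, with masses $w_l$ and mean displacements $v_l$. Give a cell of $T_i$ the weight $\rho_l=t_i/\vol\Lambda_i$. The mixture has code density $\bar r=\sum\rho_l$, mass $g=\sum\rho_lw_l$, and flux $\bar\jmath=\sum\rho_lw_lv_l$. By Jensen's inequality its cost is at least $g\,\ex|\bar\jmath/g+\bar wV|$, where $\bar w=\sum\rho_lw_l^2/g\ge g/\bar r$. As $V$ is centered, this is at least $g\,\ex|\bar\jmath/g+(g/\bar r)V|$. The last quantity is the cost of the rank-one tile with period $1/\bar r$, mass $g$, and flux $\bar\jmath$ whose marginals are uniform on intervals of lengths $g/(a\bar r)$ and $g/(b\bar r)$.
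\end{proof}

\subsection{Achievability}\label{app:upper}

Fix $\Pi\in\mathcal O$ and write $g=g_\Pi$. We prove that $\limsup_{\eps\to0}F(\eps)\le I(\Pi)$. Let $\rho$ be the mass left in place by $\Pi$. The restriction $\Pi'$ of $\Pi$ to $\{x\ne y\}$ has marginals $\mu-\rho$ and $\nu-\rho$, and length $W$. Fix $\eta>0$, take $t_\eta$ and $\mathcal C_\eps$ from Lemma~\ref{lem:code}, and let $0<\delta\le t_\eta/4$ and $\lambda=1+\delta$.

\textbf{Step 1: choosing tiles.} Choose finitely many disjoint compact \emph{pieces} $\Phi(S)\subset M\cap\{g>0\}$, with $\Phi$ a chart, that miss less than $\delta$ of the measure $g\sigma$. We can arrange that each piece has constants $a_0,b_0\ge g_0>0$ for which, on the piece,
\[
\lambda g_0\le g\le\lambda^2g_0,\qquad a_0-g_0\le a-g\le\lambda(a_0-g_0),\qquad b_0-g_0\le b-g\le\lambda(b_0-g_0).
\]
Then $a_0/g_0\ge a/g$ and $b_0/g_0\ge b/g$. By \eqref{eq:hom} and monotonicity, $\omega(a_0,b_0,g_0,\cdot)\le\omega(a,b,g,\cdot)$ on the piece. For $u\in\mathcal F$, put $f_u=u\circ\Phi/\lambda$, which is $1$-Lipschitz. Sums without an index will run over the pieces.

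By compactness and continuity in $p$, each piece has finitely many $(a_0,b_0)$-tiles $T_i$ of mass $g_0$ with
\[
\min_i\big(e(T_i)-p\cdot j(T_i)\big)\le\omega(a_0,b_0,g_0,p)+\delta g_0\qquad\text{for all }|p|\le1 .
\]
Consider $\sum\int_S\sum_it_i\,(e(T_i)-j(T_i)\cdot\nabla f_u)$, with measurable weights $t_i$ as in Lemma~\ref{lem:mix}. It is affine in the weights. It is also affine and continuous in $u$, since locally uniform convergence in $\mathcal F$ implies weak$^*$ convergence of $\nabla f_u$. For fixed $u$, its infimum over the weights is obtained by minimizing pointwise. The minimax theorem on $\mathcal U$ therefore gives weights that serve all $u\in\mathcal U$ at once.

Now apply Lemma~\ref{lem:mix} and shrink the resulting sets slightly to compact ones. We obtain new pieces with all the properties above, each carrying a single tile with parameters $c,j,r,e$, such that
\begin{equation}\label{eq:H}
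H(u):=\sum\int_S(e-j\cdot\nabla f_u)\qquad\text{satisfies}\qquad\max_{\mathcal U}H\le\sup_{u\in\mathcal U}\int\omega\Big(a,b,g,\frac{|\nabla_Mu|}\lambda\Big)d\sigma+2\delta .
\end{equation}
The function $H$ is bounded and continuous on $\mathcal F$.

\textbf{Step 2: making room for the tiles.} Fix a piece. Let $\gamma$ be the periodization of its tile, with marginals $\alpha$ and $\beta$. These may exceed $g_0\Leb$, so the mass carried by $\Pi'$ has to be rearranged.

Take a bounded fundamental domain $P$. Couple $(a_0\Leb-\alpha)|_P$ with the restriction of $(a_0-g_0)\Leb$ to the translate of $P$ that has the same barycenter, and periodize. This gives a periodic plan $\kappa^1$ from $(a_0-g_0)\Leb$ to $a_0\Leb-\alpha$, with bounded displacements and zero flux. It is zero if $a_0=g_0$. Construct $\kappa^2$ from $(b_0-g_0)\Leb$ to $b_0\Leb-\beta$ in the same way. The signed measure
\[
\zeta=\gamma+\kappa^2-\kappa^1
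\]
has flux $j$, and both of its marginals equal $\alpha+(b_0-a_0)\Leb$.

A subscript $\eps$ on these measures denotes dilation by $\eps$ with densities unchanged. Each $\kappa\in\{\gamma,\kappa^1,\kappa^2\}$ has bounded marginal densities and bounded displacements. Writing $j(\kappa)$ for its flux, we have
\begin{equation}\label{eq:per}
\int|1_S(z)-1_S(z')|\,d\kappa_\eps\to0,\qquad\frac1\eps\int\varphi(z)\cdot(z'-z)\,d\kappa_\eps\to j(\kappa)\cdot\int\varphi .
\end{equation}
The first limit follows by approximating $1_S$ in $L^1$ by functions in $C_c$. The second is weak$^*$ convergence of a rescaled bounded periodic function to its mean, and is uniform for $\varphi$ in compact subsets of $L^1$. We deduce that, uniformly over $1$-Lipschitz $f$,
\begin{equation}\label{eq:flux}
\frac1\eps\int1_S(z)\,(f(z')-f(z))\,d\zeta_\eps\to\int_Sj\cdot\nabla f .
\end{equation}
Indeed, replacing $1_S$ by $\chi\in C_c^\infty$ changes both sides by $O(\|1_S-\chi\|_1)$. Normalize $f(0)=0$. Since the marginals of $\zeta_\eps$ agree,
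\[
\int\chi(z)(f(z')-f(z))\,d\zeta_\eps=-\int f(z')(\chi(z')-\chi(z))\,d\zeta_\eps=-\int f(z)\nabla\chi(z)\cdot(z'-z)\,d\zeta_\eps+O(\eps^2).
\]
Now \eqref{eq:per} and integration by parts give \eqref{eq:flux}.

\textbf{Step 3: an approximate coupling.} We define a plan $\Gamma_\eps$ as the sum of three plans.

The \emph{local} plan is $\sum(\Phi,\Phi)_\#(1_S(z)\gamma_\eps)$. Its length is at most $\lambda\eps\sum c|S|+o(\eps)$. Only translates of a tile within distance $O(\eps)$ of the compact set $S$ contribute, so its rank is at most $\eps^{-m}(\sum r|S|+o(1))$.

The \emph{residual} plan is the diagonal coupling of $\rho'=\rho-\sum g_0\Phi_\#(\Leb|_S)\ge0$, blocked along $\mathcal C_\eps$. The absolutely continuous part of $\rho'$ has mass at most $\delta+1-\lambda^{-3}\le4\delta$. So this plan has length at most $2\eta\eps$ and rank at most $\eta\eps^{-m}$.

For the \emph{moving} plan, let $(X,Y)\sim\Pi'$; we use probabilistic notation although $|\Pi'|\le1$. Let $Y'$ result from blocking along $\mathcal C_\eps$. Note that $\sum(a_0-g_0)\Phi_\#(\Leb|_S)\le\mu-\rho$. Obtain $\tilde X$ from $X$ by the kernel that moves this submeasure according to $\sum(\Phi,\Phi)_\#(1_S(z)\kappa^1_\eps)$ and fixes the remaining mass. Obtain $\tilde Y$ from $Y'$ in the same way, using $\kappa^2$ and independent randomness. The moving plan is the law of $(\tilde X,\tilde Y)$. Its rank is at most $\eta\eps^{-m}$, and we claim that
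\begin{equation}\label{eq:far}
\ex|\tilde Y-\tilde X|\le W+o(\eps).
\end{equation}

To prove this, put $V=(\tilde Y-Y)-(\tilde X-X)$ and $v=(Y-X)/|Y-X|$. Then $V/\eps$ is bounded in $L^\xi$ by Lemma~\ref{lem:code}, and
\[
|\tilde Y-\tilde X|\le|Y-X|+v\cdot V+\min\Big\{2|V|,\frac{|V|^2}{2|Y-X|}\Big\}.
\]
The last term divided by $\eps$ is uniformly integrable and tends to zero in measure, so its mean is $o(\eps)$. By conditional independence,
\[
\ex[v\cdot V]=\ex[\varphi_2(Y)\cdot(\tilde Y-Y)]-\ex[\varphi_1(X)\cdot(\tilde X-X)],
\]
where $\varphi_1(X)=\ex[v|X]$ and $\varphi_2(Y)=\ex[v|Y]$ are bounded and do not depend on $\eps$. By H\"older's inequality and density, it suffices to show that both terms are $o(\eps)$ when $\varphi_1,\varphi_2\in C_c^\infty$. Since $(Y,Y')$ is exchangeable,
\[
\ex[\varphi_2(Y)\cdot(Y'-Y)]=-\tfrac12\ex[(\varphi_2(Y')-\varphi_2(Y))\cdot(Y'-Y)]=o(\eps).
\]
Moreover, replacing $\varphi_2(Y)$ by $\varphi_2(Y')$ at a cost of $O(\eps^2)$ and expanding $\Phi$,
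\[
\ex[\varphi_2(Y)\cdot(\tilde Y-Y')]=\sum\int1_S(z)\,\varphi_2(\Phi(z))\cdot D\Phi(z)(z'-z)\,d\kappa^2_\eps+o(\eps).
\]
This is $o(\eps)$ by \eqref{eq:per}, because $\kappa^2$ has zero flux. The same computation with $\kappa^1$ handles the term in $X$, and \eqref{eq:far} follows.

By the first limit in \eqref{eq:per}, the first marginal of $\Gamma_\eps$ is within $o(1)$ in total variation of
\[
\sum\Phi_\#(\alpha_\eps|_S)+\rho'+(\mu-\rho)+\sum\Phi_\#\big((g_0\Leb-\alpha_\eps)|_S\big)=\mu .
\]
Likewise its second marginal tends to $\nu$ in total variation. For $u\in\mathcal F$, the construction gives the exact identity
\[
\int(u(y)-u(x))\,d\Gamma_\eps=\int u\,d(\nu-\mu)+\lambda\sum\int1_S(z)\,(f_u(z')-f_u(z))\,d\zeta_\eps .
\]
Combine it with \eqref{eq:flux} and the bounds on the three lengths and ranks. Uniformly in $u\in\mathcal F$, we obtain
\begin{equation}\label{eq:key}
\int s_u\,d\Gamma_\eps+\eps^{m+1}\rk\Gamma_\eps\le\gap(u)+\eps\,(\lambda H(u)+4\eta)+o(\eps).
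\end{equation}

\textbf{Step 4: repairing the marginals.} Let $\mu_\eps,\nu_\eps$ be the marginals of $\Gamma_\eps$, and put
\[
\Gamma'_\eps=(1-\sqrt\eps)\,\frac{d(\mu_\eps\wedge\mu)}{d\mu_\eps}(x)\,\frac{d(\nu_\eps\wedge\nu)}{d\nu_\eps}(y)\,\Gamma_\eps .
\]
Its marginals are dominated by $\mu$ and $\nu$, its mass tends to one, and $\rk\Gamma'_\eps\le\rk\Gamma_\eps=O(\eps^{-m})$.

Couple the unused parts of $\mu$ and $\nu$ optimally, and let $u_\eps\in\mathcal F$ be an optimal critic for this smaller problem. Then $s_{u_\eps}$ has integral zero under that plan. The plan has mass $o(1)$. By Lemma~\ref{lem:code}, applied with a parameter tending slowly to zero, it can be blocked to rank $o(\eps^{-m})$ while the integral of $s_{u_\eps}$ grows to at most $o(\eps)$. Adding the blocked plan to $\Gamma'_\eps$ gives an exact coupling of $\mu$ and $\nu$.

Since $s_{u_\eps}\ge0$, we have $\int s_{u_\eps}d\Gamma'_\eps\le(1-\sqrt\eps)\int s_{u_\eps}d\Gamma_\eps$. So \eqref{eq:slack} and \eqref{eq:key} yield
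\[
0\le\eps F(\eps)\le-\sqrt\eps\,\gap(u_\eps)+\eps\,(\lambda H(u_\eps)+4\eta)+o(\eps).
\]
As $H$ is bounded, $\gap(u_\eps)\to0$, so every limit point of $u_\eps$ lies in $\mathcal U$. Therefore
\[
\limsup_{\eps\to0}F(\eps)\le\lambda\max_{\mathcal U}H+4\eta .
\]
Finally let $\delta\to0$. By continuity in $p$, \eqref{eq:area}, and dominated convergence,
\[
\int\sup_{0\le p\le1}\big(\omega(a,b,g,p/\lambda)-\omega(a,b,g,p)\big)\,d\sigma\to0 .
\]
Hence the bound in \eqref{eq:H} tends to $I(\Pi)$. Letting $\eta\to0$ gives $\limsup F\le I(\Pi)$.

\subsection{Converse}\label{app:lower}

Choose a sequence $\eps\to0$ and couplings $\Pi_\eps$ of $\mu$ and $\nu$ with
\[
(L(\Pi_\eps)-W)/\eps+\eps^m\rk\Pi_\eps\to F_-:=\liminf_{\eps\to0}F(\eps)<\infty .
\]
Along a subsequence, $\Pi_\eps$ converges weakly to some $\Pi\in\mathcal O$. The marginals are fixed, so approximating $1_A$ in $L^1(\mu+\nu)$ by continuous functions shows that $\Pi_\eps(A\times A)\to\Pi(A\times A)$ for every Borel set $A$. We prove that $F_-\ge I(\Pi)$. Together with achievability, this gives \eqref{eq:pen}, including attainment of the minimum.

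\textbf{Step 1: localization.} Write $g=g_\Pi$. Fix $u\in\mathcal U$ and $0<\delta<1/4$, and put $\lambda=1+\delta$. Let $M_\delta=M\cap\{g>0,\ |\nabla_Mu|\le1-4\delta\}$, with a $\sigma$-null set carrying the singular parts of $\mu$ and $\nu$ removed. Up to a null set, $M_\delta$ is a countable disjoint union of compact sets $A=\Phi(S)$, with $\Phi$ a chart, that have the following properties.
\begin{itemize}
\item The set $S$ lies in a cube $Q$ with $|S|>|Q|/\lambda$.
\item For some constants $a_0,b_0,g_0>0$, the ratios $a/a_0$, $b/b_0$, $g/g_0$ lie in $[1,\lambda]$ on $A$.
\item For some vector $p_0$ with $|p_0|\le|\nabla_Mu|+2\delta$ on $A$, and all $z,z'\in S$,
\[
|u(\Phi(z'))-u(\Phi(z))-p_0\cdot(z'-z)|\le\delta|z'-z| .
\]
\end{itemize}
Indeed, the theorems of Rademacher and Egorov and the Lebesgue density theorem provide such a set inside every subset of positive measure, and exhaustion gives the decomposition.

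With $p=p_0/(1-\delta)$ we have $|p|\le|\nabla_Mu|+3\delta\le1-\delta$ on $A$. For $z,z'\in S$,
\begin{equation}\label{eq:coerc}
s_u(\Phi(z),\Phi(z'))\ge(1-\delta)\big(|z'-z|-p\cdot(z'-z)\big)\ge\tfrac\delta2\,|\Phi(z')-\Phi(z)| .
\end{equation}
Fix finitely many of these sets, $A_1,\dots,A_k$.

\textbf{Step 2: a codeword serves only one set.} Write $\Pi_\eps=\sum_iw_i\,\mu_i\otimes\nu_i$ with $\rk\Pi_\eps$ terms and probability measures $\mu_i,\nu_i$. Put $P_{il}=\mu_i(A_l)\nu_i(A_l)$. Draw $i$ with probability $w_i$, and then draw $(X,Y)$ and $(X',Y')$ independently from $\mu_i\otimes\nu_i$. The four pairs $(X,Y)$, $(X',Y')$, $(X,Y')$, $(X',Y)$ all have law $\Pi_\eps$. By \eqref{eq:slack}, their mean slacks tend to zero.

If $X,Y\in A_l$ and $X',Y'\in A_{l'}$ with $l\ne l'$, then
\[
s_u(X,Y')+s_u(X',Y)\ge2\dist(A_l,A_{l'})-|X-Y|-|X'-Y'| .
\]
By \eqref{eq:coerc}, the four slacks then sum to at least $\delta\dist(A_l,A_{l'})>0$. Markov's inequality gives $\sum_iw_iP_{il}P_{il'}\to0$, and Cauchy--Schwarz gives $\sum_iw_i\min(P_{il},P_{il'})\to0$.

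Assign each $i$ to an index $l$ that maximizes $P_{il}$. Let $\Pi_\eps^l$ be the sum of the cells assigned to $l$, restricted to $A_l\times A_l$. Then
\[
\sum_l\Pi^l_\eps\le\Pi_\eps,\qquad\sum_l\rk\Pi_\eps^l\le\rk\Pi_\eps,\qquad|\Pi_\eps^l|\to\Pi(A_l\times A_l).
\]

\textbf{Step 3: comparison with tiles.} Fix $A=A_l$. We have $\Pi(A\times A)\ge g_0|S|>g_0|Q|/\lambda$. Pull $\Pi_\eps^l$ back by $\Phi$ and dilate it by $1/\eps$ with densities unchanged. For small $\eps$, the result is a $(\lambda^2a_0,\lambda^2b_0)$-tile of mass at least $g_0/\lambda$ for the lattice generated by the edges of $Q/\eps$. By \eqref{eq:coerc}, \eqref{eq:hom}, and monotonicity,
\begin{align*}
\frac1\eps\int s_u\,d\Pi_\eps^l+\eps^m\rk\Pi_\eps^l&\ge(1-\delta)\,|Q|\,\omega(\lambda^2a_0,\lambda^2b_0,g_0/\lambda,p)\\
&\ge\frac{1-\delta}\lambda\int_A\omega\big(a,b,g/\lambda^4,|\nabla_Mu|+3\delta\big)\,d\sigma .
\end{align*}
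Sum over $l$, use \eqref{eq:slack}, let $\eps\to0$, and exhaust $M_\delta$. This gives
\[
F_-\ge\frac{1-\delta}\lambda\int_{M_\delta}\omega\big(a,b,g/\lambda^4,|\nabla_Mu|+3\delta\big)\,d\sigma .
\]
Let $\delta\to0$. The integrand increases to $\omega(a,b,g,|\nabla_Mu|)$ by Lemma~\ref{lem:cont} and continuity in $p$. Also, $\omega$ vanishes where $g=0$ or $|\nabla_Mu|=1$. Monotone convergence and the supremum over $u$ give $F_-\ge I(\Pi)$.

\subsection{Back to fixed rates}\label{app:fixed}

Let $I$ be the limit in \eqref{eq:pen} and $x_0=I/(m+1)$. By \eqref{eq:omega}, $C^\star=mx_0^{1+1/m}$. Let $N_\eps$ attain $F(\eps)$.

If $I=0$, take $\eps=N^{-1/m}$. For large $N$ we have $N_\eps\le N$, so $\Delta_N\le\Delta_{N_\eps}=o(N^{-1/m})$.

If $I>0$, use $\Delta_N\ge\eps(F(\eps)-\eps^mN)$ with $\eps=(x_0/N)^{1/m}$ to get $\liminf N^{1/m}\Delta_N\ge C^\star$. In particular every $\Delta_N$ is positive, so $N_\eps\to\infty$. With $x_\eps=\eps^mN_\eps$ it follows that
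\[
I+o(1)=F(\eps)\ge(C^\star-o(1))\,x_\eps^{-1/m}+x_\eps .
\]
The function $C^\star x^{-1/m}+x$ has minimum $I$, attained only at $x_0$. Hence $x_\eps\to x_0$ and $\Delta_{N_\eps}/\eps\to mx_0$. Given $\lambda>1$, take $\eps=(\lambda x_0/N)^{1/m}$. Then $N_\eps\le N$ for large $N$, so $\limsup N^{1/m}\Delta_N\le\lambda^{1/m}C^\star$. Letting $\lambda\to1$ proves Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorem \ref{thm:explicit} and Corollary \ref{cor}}\label{app:explicit}

For $0<g\le a\wedge b$ and $0\le p<1$, we show that
\begin{equation}\label{eq:two}
k_m^-\le\frac{\theta(a,b,g,p)}{g^{1+1/m}\,(a^{-2/m}+b^{-2/m})^{1/2}\,(1-p^2)^{(m+1)/(2m)}}\le k_m^+ .
\end{equation}
Since $\theta=0$ when $g=0$ or $p=1$, inserting this into \eqref{eq:main} gives the bounds of Theorem~\ref{thm:explicit}. The asymptotics of $k_m^-$ follow from Stirling's formula. Those of $k_m^+$ follow from the theorem that $J_k\to1/(2\pi\mathrm e)$, presented in \cite{ZF} and credited there to Poltyrev. Put $\psi(v)=|v|-pv_1$.

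\textbf{Lower bound.} The set $\{\psi\le1\}$ is an ellipsoid of volume $\Omega=V_m(1-p^2)^{-(m+1)/2}$, so $\int\mathrm e^{-t\psi}=m!\,\Omega\,t^{-m}$. Let $V$ be a random vector with differential entropy $h(V)$. Gibbs' inequality with $t=m/\ex\psi(V)$ gives
\[
\ex\psi(V)\ge\frac m{\mathrm e}\,(m!\,\Omega)^{-1/m}\,\mathrm e^{h(V)/m}.
\]
In a cell of mass $w_i$, the coordinates $X$ and $Y$ are independent, with densities at most $a/w_i$ and $b/w_i$. The entropy power inequality \cite{CT} gives
\[
\mathrm e^{2h(Y-X)/m}\ge\mathrm e^{2h(X)/m}+\mathrm e^{2h(Y)/m}\ge w_i^{2/m}\,(a^{-2/m}+b^{-2/m}).
\]
Sum the resulting bounds on $w_i\,\ex\psi(Y-X)$ over the cells of a tile. Convexity gives $(\vol\Lambda)^{-1}\sum_iw_i^{1+1/m}\ge g^{1+1/m}r^{-1/m}$, and the left inequality in \eqref{eq:two} follows.

\textbf{Upper bound.} Take a lattice $\Lambda'\subset\R^{m-1}$ of covolume one whose Voronoi cell $P'$ has second moment $(m-1)J$. Let $U,U'$ be independent and uniform on $[-\frac12,\frac12]\times P'$. Put
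\[
s=(g/a)^{1/m},\qquad t=(g/b)^{1/m},\qquad\ell^2=(s^2+t^2)\big((m-1)J+\tfrac12\big),\qquad\beta=(1-p^2)^{-1/2},
\]
and let $A=\operatorname{diag}(\beta,1,\dots,1)$. Consider $g\beta$ times the law of
\[
(X,Y)=\big(sAU,\ A(tU'+p\ell\mathbf e_1)\big).
\]
Since $s,t\le1$, this is an $(a,b)$-tile for the lattice $A(\mathbb Z\times\Lambda')$, with mass $g$ and code density $1/\beta$.

Write $tU'-sU=(w_1,w_\perp)$. The two components are independent, and $w_1^2+\ex|w_\perp|^2\le\ell^2$. The displacement is $V=Y-X=(\beta(w_1+p\ell),w_\perp)$. By Jensen's inequality,
\[
\ex\big[\,|V|\;\big|\;w_1\big]\le\sqrt{\beta^2(w_1+p\ell)^2+\ell^2-w_1^2}=\beta(\ell+pw_1).
\]
Hence $\ex\psi(V)\le\beta\ell(1-p^2)=\ell/\beta$, and $\theta\le g\ell\beta^{-1-1/m}$. Taking the infimum over $\Lambda'$ gives the right inequality in \eqref{eq:two}. \qed

\textbf{Proof of Corollary \ref{cor}.} By \eqref{eq:two}, $\theta$ vanishes exactly when $g=0$ or $p=1$. The minimum in \eqref{eq:main} is attained, so (i) follows.

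If $\mu$ and $\nu$ are mutually singular, then $g_\Pi=0$. Now let $n=m$, $\Pi\in\mathcal O$, and $u\in\mathcal U$. The off-diagonal part of $\Pi$ has first marginal at least $(a-b)_+\sigma$ and is carried by $\{s_u=0\}$. So almost every point of $\{a>b\}$ is the start of a segment along which $u$ has slope one. By Rademacher's theorem, $|\nabla_Mu|=|\nabla u|=1$ a.e.\ on this set. The same argument with the second marginal applies to $\{b>a\}$. This proves (ii).

For (iii), monotonicity and homogeneity give $\theta(a,b,g,p)\le\theta(g,g,g,0)=\kappa_mg\le\kappa_m(a\wedge b)$. The remaining inequalities follow from \eqref{eq:area}. If $\mu=\nu$, the only optimal coupling is diagonal and $0\in\mathcal U$, which gives equality. The asymptotics of $\kappa_m$ follow from \eqref{eq:two}. \qed

\end{document}
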